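# A Newton Actor With Exact Critics and Bounded Steps Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Second-order actor-critic algorithms scale the policy gradient with the Hessian of the average reward, whereas natural actor-critic algorithms use the Fisher matrix. In this paper, we examine what perfect critics would achieve by giving the actor the exact gradient and Hessian. We construct a corridor with $n$ two-action states and a tabular Boltzmann policy that is initially uniform. The natural actor solves it to any fixed accuracy in polynomially many iterations. The Newton actor that replaces the Hessian eigenvalues by their absolute values, with stepsizes at most one and bounded steps, remains $1/20$-suboptimal for $2^{n/2}$ iterations. With any constant damping, or with cubic regularization of weight at least one, $\exp(\Omega(\sqrt n))$ iterations are still needed. We also study the cheaper actor that weights the Fisher matrix by the absolute advantage. With stepsize $1/2$, its worst-case error over two-action problems with restart probability $1-\gamma$ is of exact order $k^{-\log_2(1/\gamma)}$ after $k$ iterations.**

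***Index Terms*—Actor-critic algorithms, lower bounds, Markov decision processes, natural gradient, Newton's method.**

## I. Introduction

Actor-critic algorithms search a parametric family of policies for a Markov Decision Process (MDP). A critic estimates derivatives of the average reward, and an actor turns them into parameter updates [2]. Since unscaled gradient steps can be slow, the actor often scales the gradient by a matrix. The natural actor uses the Fisher information matrix [3].

Wang and Paschalidis [1] proposed using the Hessian. They decompose it into four terms and introduce a second critic to estimate two of them. They observe that the Fisher matrix is the first term with the state-action value function replaced by one. This suggests that the natural actor is a coarse version of Newton's method, and that restoring the value function should make it faster. They also ask whether a subset of the four terms would offer a better tradeoff between speed and cost.

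Several other second-order actors have been studied. [4] analyzes Gauss–Newton methods that omit the last two terms, and [5] combines such methods with a critic. [6] shows that a cubic-regularized method finds approximate second-order stationary points. [7] proves fast local convergence of an approximate Newton method for regularized problems. These results do not say how long a Hessian-scaled actor needs to reach a good policy.

More is known about the other actors when the policy is tabular. The natural actor needs a number of iterations polynomial in the horizon and the inverse accuracy [8]. The work closest to ours is [9], which constructs three-action MDPs on which the unscaled gradient needs time doubly exponential in the horizon. Its slowdown comes from very small gradients. An undamped Newton step is insensitive to the scale of the objective, and a Newton method that takes absolute values of eigenvalues leaves nondegenerate saddle points in logarithmic time [10]. One might therefore expect the Hessian to remove the difficulty. We know of no earlier lower bound of this kind for a Hessian-scaled actor.

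In this work, we show that the difficulty remains. All results concern exact critics, tabular Boltzmann policies with two actions, and a uniform initial policy.

1. Fix a bound on the size of a step. There is an MDP with $n+3$ states and horizon polynomial in $n$ on which the absolute-value Newton actor, with stepsizes at most one, needs $2^{n/2}$ iterations to come within $1/20$ of the optimum (Theorem V.5).
2. On the same MDP, every constant damping level leads to $\exp(\Omega(\sqrt n))$ iterations (Theorem V.5). So does cubic regularization of weight at least one (Corollary V.6).
3. Keeping the first two Hessian terms, and taking absolute values sample by sample, gives the exact worst-case rate $k^{-\log_2(1/\gamma)}$ at stepsize $1/2$ (Theorem VI.3). For every $\gamma>1/2$, this is slower than the $O(1/k)$ rate of the natural actor.

The mechanism is as follows. When an action has small probability, the second derivative in its parameter has about the same magnitude as the first. The advantage then cancels from the Newton step. An action that looks slightly worse is abandoned at full speed, and the whole distance must be retraced when it turns out to be much better.

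The idea of passing a growing delay along a chain of states comes from [9]. The main new task is to control the full Hessian. Its entries have widely different scales, and it passes near singular matrices whenever a state changes its preferred action.

Section II describes the model and Section III the actors. Section IV constructs the corridor, and Section V proves the lower bounds. Section VI treats the truncated Hessian.

*Notation:* Vectors and matrices are bold, a prime denotes transpose, and $\mathbf e_i$ is the $i$th unit vector. The norm $\|\cdot\|$ is Euclidean or spectral. A dot denotes the derivative of a function of one variable. For symmetric $\mathbf H$, we set $|\mathbf H|=(\mathbf H^2)^{1/2}$. We write $\sigma(z)=1/(1+e^{-z})$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## II. Markov Decision Processes

Consider a finite MDP with rewards $r(x,u)\in[0,1]$. There are $n$ *decision states* with actions $\{0,1\}$, and every other state has one action. With probability $\gamma\in(0,1)$, the next state is drawn from $P(\cdot|x,u)$. Otherwise the process restarts from a distribution $\nu$ that is positive on the decision states. We call $\tau=1/(1-\gamma)$ the horizon, and call a state *absorbing* if it is left only by a restart.

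The policy is $\mu_{\boldsymbol\theta}(1|x)=\sigma(\theta_x)$, with $\boldsymbol\theta\in\mathbb R^n$. Let $V_{\boldsymbol\theta}(x)\in[0,1]$ be $1-\gamma$ times its discounted value under $P$. The long-run average reward and the state-action value function are

$$\bar\alpha(\boldsymbol\theta)=\sum_x\nu(x)V_{\boldsymbol\theta}(x),\qquad Q_{\boldsymbol\theta}(x,u)=r(x,u)+\gamma\tau\sum_yP(y|x,u)V_{\boldsymbol\theta}(y).$$

The advantage is $A_{\boldsymbol\theta}=Q_{\boldsymbol\theta}-\tau V_{\boldsymbol\theta}$. The optimal values are denoted by $V^*$ and $\bar\alpha^*$.

Let $\boldsymbol\psi=\nabla\ln\mu_{\boldsymbol\theta}$ and $\boldsymbol\varphi=\nabla^2\ln\mu_{\boldsymbol\theta}$, and let $\langle\cdot,\cdot\rangle$ denote the stationary expectation of a product. The gradient is $\mathbf g=\langle Q,\boldsymbol\psi\rangle$. By [1, Thm. IV.2], the Hessian is

$$\mathbf H=\langle Q,\boldsymbol\psi\boldsymbol\psi'\rangle+\langle Q,\boldsymbol\varphi\rangle+\langle\nabla Q,\boldsymbol\psi'\rangle+\langle\boldsymbol\psi,\nabla Q'\rangle. \tag{1}$$

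## III. Second-Order Actors

### A. Actor Step

Every actor starts at $\boldsymbol\theta_0=\mathbf 0$ and sets $\boldsymbol\theta_{k+1}=\boldsymbol\theta_k+\mathbf s_k$. Stepsizes are denoted by $\beta_k>0$, and $t_k=\sum_{l<k}\beta_l$. We omit the index $k$ when discussing a single step.

The *Newton actor* with constant damping $\delta\ge0$ solves

$$(|\mathbf H|+\delta\mathbf I)\,\mathbf s=\beta\mathbf g. \tag{2}$$

This is the eigenvalue modification of [11], also known as the saddle-free Newton method [12]. For $\delta=0$, it is the ordinary Newton step wherever $\mathbf H\prec0$, and we follow it for as long as $\mathbf H$ is nonsingular. The stepsizes may be chosen by any rule, including one that knows the MDP, subject to

$$\|\mathbf s_k\|_\infty\le R \tag{3}$$

for a fixed $R\ge1$.

The *cubic actor* [6], [13] chooses a maximizer of

$$\mathbf g'\mathbf s+\tfrac12\mathbf s'\mathbf H\mathbf s-\tfrac{\varsigma_k}{6}\|\mathbf s\|^3,\qquad \varsigma_k\ge1. \tag{4}$$

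For Boltzmann policies, $\boldsymbol\varphi=-\mathbf E[\boldsymbol\psi\boldsymbol\psi'|x]$. The first two terms of (1) therefore add up to $\langle A,\boldsymbol\psi\boldsymbol\psi'\rangle$ (cf. [4]). The *truncated actor* takes the absolute value of each sample of this matrix:

$$\mathbf s=\beta\,\langle|A|,\boldsymbol\psi\boldsymbol\psi'\rangle^{+}\,\mathbf g, \tag{5}$$

where $+$ denotes the pseudoinverse.

The algorithm in [1, eq. (32)] enforces definiteness differently, by discarding Hessian samples that are not negative definite. In the present setting, that rule discards every sample when $n\ge2$. Indeed, at state $x$, any decision state $y\ne x$ has $\mathbf e_y'\boldsymbol\psi=0$ and $\boldsymbol\varphi\mathbf e_y=\mathbf 0$. The sample in [1, eq. (31)] thus has a zero diagonal entry. We study (2), (4), and (5) because they do use the curvature.

### B. Relationship With the Natural Actor

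The natural actor replaces $|A|$ by $1$ in (5). With $\beta=1/\tau$, its step is

$$s_x=\Delta_x/\tau,\qquad \Delta_x=Q(x,1)-Q(x,0).$$

This step satisfies (3). By [8, Thm. 5.3], with the learning rate there equal to $(1-\gamma)^2$, on every MDP it achieves

$$\bar\alpha^*-\bar\alpha(\boldsymbol\theta_k)\le 2\tau/k. \tag{6}$$

## IV. A Corridor Problem

### A. Construction

In Sections IV and V and the Appendix, $c$, $C$, and all implicit constants depend only on $R$. We choose a constant $C_0$ sufficiently large in terms of these, and then take $n$ sufficiently large. Set

$$\rho=1-1/n,\qquad B=10\ln n,\qquad L=C_0\ln n,\qquad \gamma=1-e^{-L}/n.$$

The horizon is $\tau=n^{C_0+1}$. The decision states are $1,\dots,n$, and $\nu$ is uniform on them. State $0$, state $n+1$, and a sink are absorbing, with rewards $1$, $1/4$, and $0$. Decision states have zero reward. At decision state $i$, the kernel $P$ is as follows.

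- **Action 1** moves to $i-1$ with probability $\rho e^{-L}/\gamma$, and otherwise stays at $i$.
- **Action 0** moves to $i+1$ with probability $\rho/\gamma$, and otherwise moves to the sink.

As in the RiverSwim problem [14], motion toward the better end is slow.

Put $z_i=\theta_i-L$ and $p_i=\sigma(z_i)$. Eliminating the self-loop from the Bellman equation gives

$$V_i=\rho\big(p_iV_{i-1}+(1-p_i)V_{i+1}\big),\qquad V_0=1,\quad V_{n+1}=\tfrac14. \tag{7}$$

Thus $\bar\alpha=f(\mathbf p)$, where $f=\frac1n\sum_{i=1}^nV_i$. Initially, $z_i=-L$ for all $i$.

### B. Gradient and Hessian

Let $w_i=p_i(1-p_i)\asymp e^{-|z_i|}$. Writing partial derivatives of $f$ as subscripts, we have

$$g_i=w_if_i,\qquad H_{il}=w_iw_lf_{il}+1_{\{i=l\}}(1-2p_i)g_i. \tag{8}$$

Equation (7) describes a walk with discount $\rho$ whose transition matrix is affine in $\mathbf p$. Each partial derivative of that matrix has maximum absolute row sum $2$, and the resolvent has row sums $n$. Differentiating the resolvent gives

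$$|f_{i_1\cdots i_d}|\le d!\,(2n)^d\quad\text{on }[0,1]^n. \tag{9}$$

The iterates will stay close to certain edges of this cube. Fix $1\le j<n$, and write $m=j+1$ throughout. Define

$$G_i(q)=f_i(1,\dots,1,q,0,\dots,0),\qquad \lambda_i=|G_i(0)|,$$

where $q$ is in position $j$.

**Lemma IV.1:** The following hold uniformly in $j$ and $q\in[0,1]$.

1. $G_j$ is constant. We have $G_i(0)>0$ for $i\le j$ and $G_i(0)<0$ for $i>j$. Moreover, $\lambda_i\asymp1/n$ for $i\in\{j-1,j\}$, and $\lambda_i\asymp|i-j|/n^2$ otherwise.
2. For all $i$, $|G_i|+|\dot G_i|\lesssim1/n$. For $i\ne m$, we have $n^{-2}\lesssim|G_i|\le2\lambda_i$ and $q(1-q)|\dot G_i|\le2|G_i|$.
3. $G_m(q)=K(q)(q-q_*)$, where $q_*\asymp K\asymp1/n$ and $|\dot K|\le K$.
4. If $|1-2q|\le1/n$, then $\sum_{i\ne j}\big(\dot G_i/(4G_i)\big)^2\le0.6$.

*Proof:* Differentiating (7) gives $nG_i=N_ia_i$, where $a_i=\rho(V_{i-1}-V_{i+1})$. Here $N_i$ is the discounted number of visits to $i$, summed over the starting states $1,\dots,n$. On the edge,

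$$N_j=1,\qquad a_j=a:=\rho^j-\tfrac14\rho^{n+1-j}\in[1/12,1].$$

With $l=|i-j|$, the remaining factors are

$$\begin{aligned}
i<j:&\quad N_i=\sum_{t=0}^{l-1}\rho^t+q\rho^l, & a_i&=\rho^i(1-\rho^2)+1_{\{l=1\}}\rho a(1-q),\\
i>j:&\quad N_i=\sum_{t=0}^{l-1}\rho^t+(1-q)\rho^l, & a_i&=-\tfrac14\rho^{n+1-i}(1-\rho^2)+1_{\{l=1\}}\rho aq.
\end{aligned}$$

Since $\rho^n\ge1/3$, we have $N_i\asymp l$. Also, $|\dot N_i|/N_i\le1/l$ and $1-\rho^2\asymp1/n$. Parts 1–3 follow.

For part 4, we have $|\dot G_i/G_i|\le1/l$ when $l\ge2$. When $l=1$, we have $|\dot a_i/a_i|=2+o(1)$, while $\dot N_i/N_i$ has the opposite sign and modulus at most one. The sum is therefore at most

$$\tfrac12+\tfrac18\sum_{l\ge2}l^{-2}+o(1)<0.6.\qquad\blacksquare$$

## V. Convergence Time With the Full Hessian

### A. A Single Step

An operator-norm estimate for $|\mathbf H|$ would lose its small rows. The next lemma lets us estimate each row on its own scale.

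**Lemma V.1:** For symmetric $\mathbf H$, any vector $\mathbf a$, and any real $h$,

$$\big\||\mathbf H|\mathbf a-|h|\mathbf a\big\|\le\|\mathbf H\mathbf a-h\mathbf a\|.$$

*Proof:* Expand $\mathbf a$ in an orthonormal eigenbasis and use $\big||h_1|-|h|\big|\le|h_1-h|$ for each eigenvalue $h_1$. ■

We use two types of iterates.

- An iterate is *$j$-waiting* if $z_i\ge B$ for $i<j$ and $z_i\le-B$ for $i\ge j$.
- It is *$j$-crossing* if $-B-1\le z_j<B$, with $z_i\ge2B$ for $i<j$ and $z_i\le-2B$ for $i>j$.

**Lemma V.2:** At a $j$-waiting iterate, $f_i=(1+o(1))G_i(0)$ for all $i$, and the step (2) satisfies

$$s_i=\big(1+O(n^{-4})\big)\frac{\beta g_i}{|g_i|+\delta}. \tag{10}$$

*Proof:* By (9), $f_i=G_i(0)+O(n^{-7})$. Lemma IV.1 gives the first claim, and also $|g_i|\gtrsim w_i/n^2$. Since every $w_l\le n^{-10}$, equation (8) yields

$$\mathbf H\mathbf e_i=\pm g_i\mathbf e_i+O(n^{-5}|g_i|).$$

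By Lemma V.1, row $i$ of (2) reads

$$(|g_i|+\delta)s_i=\beta g_i+O(n^{-5}|g_i|\,\|\mathbf s\|).$$

Hence $|s_i|\le\beta+O(n^{-5})\|\mathbf s\|$, so $\|\mathbf s\|\le2\sqrt n\,\beta$. Substituting back proves (10). ■

Distances will be measured with the potentials

$$\Phi_\lambda(y)=y+\delta e^y/\lambda,\qquad \Phi=\Phi_{1/n},\qquad \Lambda=\Phi(L).$$

Define the speeds

$$v_i=1/\dot\Phi_{\lambda_i}(|z_i|)\quad(i\ne m),\qquad v_m=1/\dot\Phi(|z_m|).$$

Also let $\omega_i=\min(1,w_m/w_i)$.

**Lemma V.3:** At a $j$-crossing iterate, there is $\xi>0$ such that the step (2) satisfies

$$\xi\le s_j+\sqrt{w_m}\,|s_m|,\qquad s_m\le Cv_m\,\xi/v_j, \tag{11}$$

$$|s_i|\lesssim v_i\big(\xi/v_j+n^{-10}\omega_i|s_m|\big),\qquad i\ne j,m. \tag{12}$$

*Proof:* See the Appendix. ■

The bound on $s_m$ is one-sided. Near a singular Hessian, this component can be much larger than the others. The lemma shows that it then points away from the optimal action.

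### B. A Single Stage

We divide a run into stages, with stage $1$ starting at $k=0$. The *waiting period* of stage $j$ lasts until the first iterate with $z_j>-B$. Its *crossing period* then lasts until the first iterate with $z_j\ge B$, which starts stage $j+1$. Either period may last forever.

Let $W_j$ be the sum of the stepsizes in waiting period $j$. Write $y_i$ for the value of $|z_i|$ at the start of the stage under discussion.

**Lemma V.4:** Suppose (2) and (3) hold. In each stage $j<n$, the steps of the two periods start from $j$-waiting and $j$-crossing iterates, respectively. If the waiting period ends, then

$$W_j\gtrsim\Phi(y_j)\ge\Lambda/2. \tag{13}$$

Throughout the crossing period, including its final iterate,

$$\Phi(|z_i|)\ge(1-n^{-2})\Phi(y_i)+c\,n\lambda_iW_j,\qquad i\ne j,m, \tag{14}$$

$$\Phi(|z_m|)\ge\Phi(y_m)-\Lambda/4. \tag{15}$$

*Proof:* We first record three elementary facts. Each $\dot\Phi_\lambda$ changes by at most a factor $e^R$ over one step. For $1\le y\le L$, we have $\Phi(y)\le(y/L)\Lambda$. Finally, $B\dot\Phi(B)\le(B/L)\Lambda$, because $Le^B\le e^L$. The ratio $B/L=10/C_0$ can be made as small as we wish.

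We argue by induction. The hypothesis is that stage $j$ starts at a $j$-waiting iterate with

$$\Phi(y_j)\ge\tfrac12\Lambda,\qquad \Phi(y_i)\ge\tfrac34\Lambda\ \ (i>j),\qquad \Phi(y_i)\ge\tfrac34c_1\Lambda\ \ (i<j-1). \tag{16}$$

The constant $c_1\in(0,1]$ is specified below and does not depend on $C_0$. The hypothesis holds for $j=1$.

*Waiting period.* By Lemmas IV.1 and V.2, $z_j$ increases and every other $|z_i|$ increases. The iterates thus remain $j$-waiting until the period ends. By (10), each step changes $\Phi_{\lambda_i}(|z_i|)$ by an amount of order $\beta$.

Since $\lambda_j\asymp1/n$, ending the period requires $W_j\gtrsim\Phi(y_j)-\Phi(B)$. This proves (13). For $i\ne j$, the period increases $\Phi_{\lambda_i}(|z_i|)$ by at least $cW_j$, and increases $|z_i|$ by at most $2W_j$.

*Crossing period.* Consider an initial segment of the period, possibly empty, whose steps all start from $j$-crossing iterates. Summing over these steps, let

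$$\Xi=\sum\xi,\qquad U=\sum\max(s_m,0).$$

Since $v_m\lesssim v_j$, inequality (11) gives $U\lesssim\Xi$.

Let $\chi(z)$ be either $e^{z/2}$ or $\min(1,e^{z+y})$, where $y\ge0$. Up to a constant, $\sum\chi(z_m)|s_m|$ is bounded by the total variation of the nonnegative sequence $\int_{-\infty}^{z_m}\chi$. That variation is at most the initial value plus twice the upward variation. Therefore,

$$\sum\sqrt{w_m}\,|s_m|\lesssim n^{-10}(1+U),\qquad \sum\min(1,e^{z_m+y})|s_m|\lesssim1+y+U. \tag{17}$$

Summing the first inequality in (11) gives $\Xi\le2B+R+Cn^{-10}(1+\Xi)$, so $\Xi\le3B$. The same inequality then shows that $z_j\ge-B-1$ at the end of the segment. It also follows that

$$\sum\xi/v_j\lesssim B\dot\Phi(B)\le(B/L)\Lambda.$$

By (11), the segment decreases $\Phi(|z_m|)$ by at most $C(B/L)\Lambda$. This proves (15).

Now fix $i\ne j,m$, and let $y$ be the value of $|z_i|$ at the start of the crossing period. To bound its net decrease, it suffices to count the steps from the last iterate with $|z_i|\ge y$ onward. These steps start from $|z_i|\le y+R$, where $\omega_i\lesssim\min(1,e^{z_m+y})$. By (12), (17), and $U\lesssim B\le y$, the net decrease of $\Phi_{\lambda_i}(|z_i|)$ is at most

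$$C(B/L)\Lambda+Cn^{-10}y. \tag{18}$$

We have $y\le y_i+2W_j$ and $W_j\gtrsim\Lambda$. For large $C_0$, the change of $\Phi_{\lambda_i}(|z_i|)$ since the start of the stage is therefore at least $cW_j-Cn^{-10}y_i$. The ratio $\dot\Phi/\dot\Phi_{\lambda_i}$ lies in $[cn\lambda_i,C]$, so Cauchy's mean value theorem gives (14).

*Closing the induction.* For $i=j-1$, inequalities (13) and (14) give $\Phi(|z_i|)\ge c_1\Lambda$, which defines $c_1$. Together with (14)–(16), this shows that at the end of the segment,

$$\Phi(|z_i|)\ge c_1\Lambda/2>\Phi(2B),\qquad i\ne j,$$

provided $C_0$ is large. By (3), these coordinates have not changed sign. The last iterate of the segment is thus $j$-crossing, unless it ends the stage. Induction on the length of the segment covers the whole period.

Finally, apply (14) over all completed stages and use $(1-n^{-2})^n\ge3/4$. Together with (15), this gives (16) for stage $j+1$. ■

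### C. The Lower Bound

**Theorem V.5:** For every $R\ge1$, there are $C_0,c>0$ such that the following holds on the corridor for all large $n$. For every constant $\delta\ge0$ and all stepsizes satisfying (3), the Newton actor has

$$\bar\alpha^*-\bar\alpha(\boldsymbol\theta_k)\ge\frac1{20}\qquad\text{whenever }t_k\le e^{c\sqrt n}.$$

If $\delta=0$, the same inequality holds whenever $t_k\le2^{n/2}$. In particular, when the stepsizes are at most one, $t_k$ may be replaced by $k$ in both statements.

*Proof:* Let $j_*=\lfloor n/2\rfloor$. Until waiting period $j_*$ ends, $p_i\le n^{-10}$ for all $i>j_*$. From each such state, the walk (7) moves straight to $n+1$ with probability at least $1-n^{-9}$. Hence $V_i\le1/4+n^{-9}$, whereas $V_i^*\ge\rho^n\ge0.36$. These states carry at least half of $\nu$, so the gap is at least $1/20$.

If that waiting period is never completed, we are done. Otherwise, it suffices to bound $W_{j_*}$ from below. Apply (14) to coordinate $i$ in stages $l\le i-2$, and (15) in stage $i-1$. By (13) and Lemma IV.1,

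$$W_i\gtrsim\Lambda+\frac1n\sum_{l\le i-2}(i-l)W_l.$$

Take $h=\lceil C\sqrt n\rceil$ with $C$ large. For $i>2h$, we obtain

$$W_i\ge2\min_{i-2h\le l\le i-h}W_l.$$

Thus $W_i\gtrsim\Lambda\,2^{\lfloor(i-1)/(2h)\rfloor}$, which proves the first statement.

For $\delta=0$, all the potentials equal the identity and $\Lambda=L$. Let $Y_j=\min_{i\ge j}y_i$ at the start of stage $j$. By (10), waiting period $j$ increases each $|z_i|$ with $i>j$ by at least $(1-O(n^{-4}))(Y_j-B)$. The subsequent loss is at most $CB$ for $i=m$, and is bounded by (18) for $i>m$. Therefore,

$$Y_{j+1}\ge(2-n^{-2})Y_j-CB.$$

For large $C_0$, we have $Y_1=L\ge4CB$. It follows that $W_j\gtrsim Y_j\gtrsim2^jL$, and so $W_{j_*}>2^{n/2}$ for large $n$. ■

By (6), the natural actor reaches a gap of at most $1/20$ on this MDP within $\lceil40n^{C_0+1}\rceil$ iterations.

**Corollary V.6:** On the same MDP, the cubic actor (4) has gap at least $1/20$ for all $k\le e^{c\sqrt n}$, for some $c>0$ and all large $n$.

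*Proof:* At waiting and crossing iterates, (8), (9), and Lemma IV.1 give $\mathbf g\ne\mathbf 0$ and $\|\mathbf g\|+\|\mathbf H\|\lesssim1/n$. They also give $\|\mathbf H\mathbf e_i\|\lesssim|g_i|$, except possibly for $i=m$ at a crossing iterate. In that case, $|g_m|+\|\mathbf H\mathbf e_m\|\lesssim w_m/n$.

A maximizer of (4) satisfies

$$\mathbf s=\beta(\mathbf g+\mathbf H\mathbf s),\qquad \beta:=2/(\varsigma_k\|\mathbf s\|).$$

Taking norms gives $\|\mathbf s\|\lesssim n^{-1/2}$. Hence $s_i=(1+o(1))\beta g_i$, with the bound $|s_m|\lesssim\beta w_m/n$ in the exceptional case.

Set $\delta=1$ in the potentials. Then (3) holds, (10) holds with relative error $o(1)$, and (11) and (12) hold with $\xi=s_j$. These are the only properties of the step used in Lemma V.4 and the first part of Theorem V.5. Completing waiting period $j_*$ therefore requires $t_k>e^{c\sqrt n}$.

It remains to count iterations. Each step increases $e^{|z_i|}$ by $O(\beta)$, so $e^{|z_i|}\lesssim e^L+t_k$. Moreover, $\beta^2g_j\lesssim\beta\|\mathbf s\|\le2$ and $g_j\asymp e^{-|z_j|}/n$. Thus

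$$\beta_k\lesssim\sqrt{n(e^L+t_k)},$$

which implies $t_k\lesssim e^L+nk^2$. Since $e^L$ is polynomial in $n$, the claim follows. ■

## VI. Rate of Convergence With a Truncated Hessian

We return to general MDPs of the form in Section II. At a decision state $x$, write $\mu=\sigma(\theta_x)$. Then $\boldsymbol\psi=(u-\mu)\mathbf e_x$ and $A(x,u)=(u-\mu)\Delta_x$. The update (5) becomes

$$s_x=\frac{\beta\operatorname{sgn}\Delta_x}{\mu^2+(1-\mu)^2}=\beta(1+\operatorname{sech}\theta_x)\operatorname{sgn}\Delta_x. \tag{19}$$

The magnitude of the advantage cancels exactly. Throughout this section, $\beta_k\le1/2$, so $|s_x|\le1$.

**Lemma VI.1:** For $l\le k$, we have $\|\boldsymbol\theta_k-\boldsymbol\theta_l\|_\infty\le t_k-t_l+4$.

*Proof:* Let $\Psi(\theta)=\int_0^\theta(1+2e^{1-|z|})^{-1}dz$. If $|z-\theta|\le1$, then $\operatorname{sech}\theta\le2e^{1-|z|}$. A step therefore changes $\Psi(\theta_x)$ by at most $\beta$. The claim follows from $|\theta-\Psi(\theta)|\le\ln(1+2e)<2$. ■

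Write $V_k=V_{\boldsymbol\theta_k}$, $Q_k=Q_{\boldsymbol\theta_k}$, and $E_k=\|V^*-V_k\|_\infty$. We next show that doubling the total stepsize achieves roughly one step of value iteration. Epochs of geometrically growing length play a similar role in the analysis of Q-learning [15].

**Lemma VI.2:** The sequence $E_k$ is nonincreasing. If $z>0$ and $t_k\ge2t_l+4+z$, then

$$E_k\le\gamma E_l+e^{-z}.$$

*Proof:* At every state, (19) shifts probability toward the action with the larger $Q$-value. Policy improvement gives $V_{k+1}\ge V_k$.

At a state with one action, $V_k(x)\ge V^*(x)-\gamma E_l$. Now fix a decision state $x$, and assume by symmetry that action $1$ is optimal there. For every $h\ge l$,

$$Q_h(x,1)/\tau\ge V^*(x)-\gamma E_l.$$

If $\Delta_x\le0$ at some iteration $h\in[l,k)$, then $V_k(x)\ge V_h(x)\ge Q_h(x,1)/\tau$, which suffices. Otherwise, each of these iterations increases $\theta_x$ by at least its stepsize. By Lemma VI.1, at iteration $k$,

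$$\theta_x\ge-t_l-4+(t_k-t_l)\ge z.$$

Hence $V_k(x)\ge Q_k(x,1)/\tau-e^{-z}$. ■

**Theorem VI.3:** Let $\kappa=\log_2(1/\gamma)$ and $C_\gamma=9+4\ln(2/\gamma)$. Consider the truncated actor with stepsizes in $(0,1/2]$.

1. On every MDP of Section II, and for every $k\ge1$,
$$\bar\alpha^*-\bar\alpha(\boldsymbol\theta_k)\le2(C_\gamma/t_k)^\kappa.$$
2. There is an absolute constant $c_0>0$ with the following property. For every $t\ge2$, there is such an MDP with $O(\log t)$ states on which, for all these stepsizes,
$$\bar\alpha^*-\bar\alpha(\boldsymbol\theta_k)\ge c_0\gamma\,t^{-\kappa}\qquad\text{whenever }t_k\le t.$$

*Proof:* For part 1, let $k_0=0$. Let $k_j$, when it exists, be the first index with

$$t_{k_j}\ge2t_{k_{j-1}}+4+j\ln(2/\gamma).$$

Lemma VI.2 gives $E_{k_j}\le\gamma E_{k_{j-1}}+(\gamma/2)^j$, so $E_{k_j}\le2\gamma^j$. Each threshold is exceeded by at most $1/2$. The $j$th threshold is therefore at most

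$$2^j\sum_{i\ge1}2^{-i}\big(4.5+i\ln(2/\gamma)\big)=2^{j-1}C_\gamma.$$

If $j$ is the largest index with $k_j\le k$, then $t_k\le2^jC_\gamma$. Hence $E_k\le2\gamma^j\le2(C_\gamma/t_k)^\kappa$.

For part 2, let $n=\lfloor\log_2t\rfloor+1$. Define

$$c_2=\sigma(14),\qquad c_i=e^{2-i}\ \ (i\ge3),$$

$$J_1=\gamma,\qquad J_i=\gamma(1-c_i)J_{i-1},\qquad r_i=\gamma^i-J_i.$$

State $0$ is absorbing with reward $1$. At decision state $i$, action $1$ earns nothing and moves to $i-1$. Action $0$ earns $r_i$ and moves to an absorbing state with reward $r_i$. Choose $\nu$ with $\nu(n)=1/2$.

Put $D_i=\Delta_i/\tau$. Since $V(i-1)\le\gamma^{i-1}$, we have $D_i\le J_i$. Also, $V(i)=r_i+\sigma(\theta_i)D_i$, which gives

$$D_i=\gamma\big(\sigma(\theta_{i-1})D_{i-1}-c_iJ_{i-1}\big),\qquad i\ge2.$$

Consequently, $D_i\ge0$ requires both $D_{i-1}>0$ and $\sigma(\theta_{i-1})\ge c_i$.

Let $T_i$ be the value of $t_k$ at the first iterate with $D_i\ge0$, or infinity if there is none. Lemma VI.1 gives $T_2\ge10$.

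Suppose $i\ge2$ and $T_{i+1}<\infty$. Then $T_i\le T_{i+1}$. At time $T_i$, equation (19) gives $\theta_i\le-T_i$. At time $T_{i+1}$, we must have $\theta_i\ge\ln c_{i+1}=1-i$. Lemma VI.1 now yields

$$T_{i+1}\ge2T_i-i-3.$$

By induction, $T_i\ge2^i+i+4$ for $i\ge2$. For $t_k\le t<2^n$, we therefore have $V_k(n)\le r_n$. Since $V^*(n)=\gamma^n$, the gap is at least

$$\frac{J_n}{2}\ge\frac{\gamma^n}{2}\prod_{i\ge2}(1-c_i).$$

The infinite product is a positive absolute constant, and $\gamma^n\ge\gamma t^{-\kappa}$. ■

For $\gamma\ge1/2$, the two bounds agree up to an absolute factor. Since $1/\kappa\asymp\tau$ in this range, the worst-case number of iterations needed for accuracy $\epsilon$ at stepsize $1/2$ is $(1/\epsilon)^{\Theta(\tau)}$, once $\epsilon$ is below an absolute constant. The natural actor needs $O(\tau/\epsilon)$. The two scaling matrices differ only in the weight $|A|$.

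## VII. Conclusions and Future Work

We have shown that exact critics do not give the second-order actors (2), (4), and (5) the polynomial guarantee of the natural actor, under the stated restrictions on their steps. The obstruction appears with two actions, full observation, and a tabular policy. The Fisher matrix preserves the size of the advantage in the update, while the Hessian tends to cancel it.

Theorem V.5 requires bounded steps and damping that is constant in time. It does not cover trust-region methods, which retune the damping at each iteration, or other ways of modifying an indefinite Hessian. Its bounds are in terms of the number of states, with a horizon that is a polynomial of large degree. We do not know whether the exponent $\sqrt n$ for positive damping can be raised to $n$. The effect of sampling noise, and the exact rate of (5) with more than two actions, also remain open.

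## Appendix
## Proof of Lemma V.3

Put $\varepsilon=n^{-20}$, $\eta=n^{-17}$, $q=p_j$, and $\mathbf M=|\mathbf H|+\delta\mathbf I\succ0$. At a $j$-crossing iterate, $w_i\le\varepsilon$ for $i\ne j$. By (9),

$$f_i=G_i(q)+O(\eta),\qquad f_{ij}=\dot G_i(q)+O(n\eta).$$

Lemma IV.1 gives $g_j\asymp w_j/n\gtrsim n^{-11}$ and $v_j\asymp g_j/(g_j+\delta)$. For $i\ne j$, it gives $|g_i|\le\varepsilon\le g_j/n$.

Let $b_i=w_iw_jf_{ij}$ for $i\ne j$, and let $h=H_{jj}$. From (8),

$$\begin{aligned}
\mathbf H\mathbf e_i&=\pm g_i\mathbf e_i+b_i\mathbf e_j+O(\eta w_i), & |b_i|&\lesssim w_iw_j/n\quad(i\ne j),\\
\mathbf H\mathbf e_j&=h\mathbf e_j+O(\varepsilon w_j), & h&=\big(1-2q+O(n^{-15})\big)g_j.
\end{aligned} \tag{20}$$

Call the iterate *exceptional* if $|q-q_*|\le q_*/4$ and $\delta<w_m$. We claim that

$$|g_i|+|b_i|+w_i/n^2\lesssim v_i(|g_i|+\delta) \tag{21}$$

for every $i\ne j$, apart from $i=m$ at an exceptional iterate.

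For $i\ne m$, the left side is $O(|g_i|)$, and $|g_i|\lesssim\lambda_iw_i$, by Lemma IV.1. Since $v_i\asymp\lambda_iw_i/(\lambda_iw_i+\delta)$, this proves (21).

For $i=m$, the left side is $O(w_m/n)$, so it suffices to show that it is also $O(|g_m|+\delta)$. This is immediate if $\delta\ge w_m$. If $|q-q_*|>q_*/4$, it follows from $|g_m|\gtrsim w_m(q+1/n)/n$.

### A. Iterates Near the Inflection Point

Suppose $|1-2q|\le1/n$. Such an iterate is not exceptional, and $|g_i|\gtrsim w_i/n^2$ for all $i$. By (20), Lemma V.1, and part 4 of Lemma IV.1,

$$(|g_i|+\delta)|s_i|\le|g_i|\big(\beta+\vartheta_i\|\mathbf s\|\big)\quad(i\ne j), \tag{22}$$

where $\vartheta_i\ge0$ and $\sum_{i\ne j}\vartheta_i^2\le0.64$.

Set $\xi_0=\beta g_j/(g_j/n+\delta)$. Since $|g_i|\le g_j/n$, we obtain $|s_i|\le\xi_0/n+\vartheta_i\|\mathbf s\|$. Hence

$$\|\mathbf s\|\le5(|s_j|+\xi_0).$$

Here $g_j\asymp1/n$, and (20) gives $\|\mathbf H\|\lesssim g_j/n$. It follows that

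$$g_js_j+\sqrt n\,\varepsilon\|\mathbf s\|\ \ge\ \mathbf g'\mathbf s\ =\ \beta\mathbf g'\mathbf M^{-1}\mathbf g\ \ge\ \frac{\beta g_j^2}{\|\mathbf M\|}\ \gtrsim\ g_j\xi_0.$$

The last two displays imply $s_j\gtrsim\xi_0$ and $\|\mathbf s\|\lesssim s_j$. Also, $\beta\lesssim\xi_0/v_j$. With $\xi=s_j$, inequalities (21) and (22) give $|s_i|\lesssim v_i\xi/v_j$ for all $i\ne j$. This proves the lemma in this case.

### B. The Other Nonexceptional Iterates

From now on, suppose $|1-2q|>1/n$. Then $w_j/n^2\lesssim|h|\le2g_j$, so $|b_i/h|\lesssim nw_i$.

For $i\ne j$, let $\mathbf a=\mathbf e_i-(b_i/h)\mathbf e_j$. Equation (20) gives $\mathbf H\mathbf a=\pm g_i\mathbf a+O(\eta w_i)$. Applying Lemma V.1 to $\mathbf a$ and to $\mathbf e_j$, we obtain

$$\begin{aligned}
\mathbf M\mathbf e_i&=(|g_i|+\delta)\mathbf e_i+\operatorname{sgn}(h)\,b_i\mathbf e_j+O(\eta w_i)\quad(i\ne j),\\
\mathbf M\mathbf e_j&=(|h|+\delta)\mathbf e_j+O(\eta w_j).
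\end{aligned} \tag{23}$$

At a nonexceptional iterate, let $\tilde{\mathbf s}=\mathbf s$. At an exceptional iterate, let $\tilde{\mathbf s}$ have $\tilde s_m=0$ and solve all rows of (2) other than row $m$. This vector exists because principal submatrices of $\mathbf M$ are positive definite.

Now set $\xi_0=\beta g_j/(|h|+\delta)$. By (23), row $j$ and each other retained row $i$ give

$$\tilde s_j=\xi_0+O(n^2\eta)\|\tilde{\mathbf s}\|,$$

$$(|g_i|+\delta)|\tilde s_i|\le\beta|g_i|+|b_i||\tilde s_j|+O(\eta w_i)\|\tilde{\mathbf s}\|.$$

Since $\beta|g_i|/(|g_i|+\delta)\le2\xi_0$, inequality (21) yields $|\tilde s_i|\lesssim\xi_0+n^2\eta\|\tilde{\mathbf s}\|$. Hence $\|\tilde{\mathbf s}\|\lesssim\sqrt n\,\xi_0$. Substituting back, and using $\beta+\xi_0\lesssim\xi_0/v_j$, we get

$$\tilde s_j=(1+o(1))\xi_0,\qquad |\tilde s_i|\lesssim v_i\xi_0/v_j\quad(i\ne j). \tag{24}$$

At a nonexceptional iterate, the lemma follows with $\xi=\xi_0/2$.

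### C. Exceptional Iterates

Here $q\asymp1/n$ and $\delta<\varepsilon$. Thus $h>0$ and $\xi_0=(1+o(1))\beta$. Let $\mathbf d=\mathbf s-\tilde{\mathbf s}$. By construction, $\mathbf M\mathbf d=\zeta\mathbf e_m$ for a scalar $\zeta$. Using (23), (24), and part 3 of Lemma IV.1,

$$\begin{aligned}
\zeta&=\beta g_m-b_m\tilde s_j+O(\eta\sqrt n\,w_m\beta)\\
&=\beta w_mK(q)\big[(q-q_*)-(1+o(1))q\big]<0.
\end{aligned}$$

Consequently, $s_m=d_m=\zeta(\mathbf M^{-1})_{mm}<0$, however close $\mathbf M$ is to singular. This proves the second inequality in (11).

It remains to bound the other components of $\mathbf d$. Equation (23) and symmetry give, for distinct $i,l\ne j$,

$$|M_{il}|\lesssim\eta\min(w_i,w_l),\qquad |M_{jl}|\lesssim w_l/n^2,\qquad M_{jj}\asymp n^{-2}.$$

For $i\ne j,m$, we also have $M_{ii}\asymp|g_i|+\delta$.

Let $X=\max_{l\ne j}|d_l|/\omega_l$. Since $w_l\omega_l\le w_m$, row $j$ of $\mathbf M\mathbf d=\zeta\mathbf e_m$ gives

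$$|d_j|\lesssim nw_mX.$$

For row $i\ne j,m$, use $\min(w_i,w_l)\omega_l\le w_i\omega_i$ and $w_iw_m\le\varepsilon w_i\omega_i$. We obtain $M_{ii}|d_i|\lesssim n\eta w_i\omega_iX$. By (21),

$$|d_i|\lesssim n^{-14}v_i\omega_iX.$$

Since $v_i\le1$, the maximum defining $X$ must be attained at $m$. Hence $X=|s_m|$. In particular, $|d_j|\le\sqrt{w_m}\,|s_m|$. Adding these bounds to (24) proves (11) and (12) with $\xi=\xi_0/2$. ■
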